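# Byzantine-robust weakly convex learning with two-way sparsification: the minimax learning error

Claude

*Autonomous unpublished manuscript*

**Keywords:** Byzantine-robustness, communication efficiency, weak convexity, non-IID data, lower bounds

**Abstract.** He, Zhu and Ling proved that the compressed method C-RSA approaches stationarity of a penalized learning problem under Byzantine attacks, up to an error that grows with the dimension. Under the same assumptions, we give a method whose squared Moreau gradient for the *original* problem is, after $T$ rounds,

$$O\Big(\delta^2\zeta^2+\sqrt{\frac{\rho\Delta M^2}{T}}+\Big(\frac{\rho\Delta\zeta}{\gamma T}\Big)^{2/3}+\frac{\rho\Delta}{\gamma T}\Big).$$

Here $\delta$ is the Byzantine fraction, $\gamma$ is the compression ratio in both directions, $\rho$ is the weak convexity modulus, $\Delta$ is the initial gap, $M$ bounds the stochastic subgradients, and $\zeta\le 2M$ measures heterogeneity. No smoothness is needed. The asymptotic error is independent of dimension, compression and noise, and the leading transient term is independent of compression. We also determine the minimax error of zero-respecting methods with data-independent sparsification, in high dimension and for $\rho\Delta\le M^2$. It shows that each of the first three terms is necessary.

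## 1. Introduction

In federated learning, workers with different data train one model through a master node. The links carry short messages, the costs are usually non-convex, and some workers may be Byzantine, meaning that they send arbitrary messages. This paper asks how much accuracy is lost when these difficulties occur together and the costs need not be smooth.

One line of defense aggregates stochastic gradients robustly, for example by Krum [3], medians [4] or centered clipping [5]. With non-IID data some error is unavoidable [6]. Optimal and accelerated methods are studied in [7,8], and compressed ones in [9,10]. The analyses in [5–10] require Lipschitz gradients.

A second line aggregates models. RSA [2] couples the local models by a norm penalty. He, Zhu and Ling [1] sparsify its messages in both directions and analyze the resulting method, C-RSA, for weakly convex costs. A private variant is treated in [11]. To our knowledge, Theorem 2 of [1] remains the best guarantee for compressed Byzantine-robust learning on this class. It concerns a penalized cost, however. Once the penalty is large enough to represent the original problem, both terms of its bound grow like $d/\gamma$, where $d$ is the dimension.

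More is known without attacks. The stochastic subgradient method finds an $\epsilon$-stationary point of a weakly convex cost in $O(\epsilon^{-4})$ steps [12], which was recently proved optimal [13,14]. The analysis of FedProx in [15] uses as many uncompressed rounds. For non-smooth convex costs and worst-case contractive compressors, the rates in [16] contain the compression factors in the leading term. Local computation can reduce communication for non-smooth convex costs through sliding [17–19].

We make three contributions.

1. We give a method that attains the order-optimal Byzantine error $\delta^2\zeta^2$ on the original problem, under the assumptions of [1]. For IID workers with a common regularizer the error vanishes, although the costs are non-smooth and the noise has only a second moment.
2. We show that two-way compression affects only lower-order terms. The ratio $\gamma$ may decay like $T^{-1/4}$ without changing the $T^{-1/2}$ rate.
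3. We prove a matching lower bound for a class of methods that contains both C-RSA and ours.

## 2. Problem statement

There are $R\ge1$ regular workers, forming a set $\mathcal R$, and $B$ Byzantine workers. Regular worker $k$ has a cost $f_k:\mathbb R^d\to\mathbb R$, and the master has a regularizer $f_0$. Call the members of $\mathcal N=\mathcal R\cup\{0\}$ regular nodes, and put

$$n=|\mathcal N|,\qquad N=n+B,\qquad \delta=B/N.$$

The problem of [1], divided by $n$, is

$$\min_x\ f(x):=\frac1n\sum_{k\in\mathcal N}f_k(x).\tag{1}$$

Byzantine workers may collude and may observe everything except future randomness.

**Definition 1 (Round).** In round $t$, each regular node makes at most one call to its stochastic subgradient oracle. Then the master broadcasts one vector and each worker uploads one vector, in either order. These vectors are supported on a common mask $\omega_t\subseteq\{1,\dots,d\}$ of size $l$. The algorithm chooses the masks in advance, possibly at random, independently of the costs. The compression ratio is $\gamma=l/d$.

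C-RSA with rand-$l$ sparsification fits this definition. Its uploads are signs rather than real numbers, so we also treat uploads of only $l$ bits.

## 3. Algorithm development

We replace the $\ell_1$ coupling of C-RSA by a quadratic one. For $\mu>0$, define

$$e_\mu h(x)=\min_z\Big\{h(z)+\frac{\|z-x\|^2}{2\mu}\Big\},\qquad \Phi=\frac1n\sum_{k\in\mathcal N}e_\mu f_k .$$

The function $\Phi$ is smooth, and each node can estimate its share of $\nabla\Phi$ without communicating. The master minimizes regularized copies of $\Phi$ by an accelerated method.

The constants $\rho,M,\zeta,\Delta$ are defined in Section 4.1. Fix $\delta_0<1/2$ and an accuracy $\epsilon>0$. Let $A_j=j(j+1)/2$ and $\kappa=4/(1-2\delta_0)$, and set

$$m=\max\{8,\lceil\zeta/\epsilon\rceil\},\qquad \eta=\frac1{\rho A_m},\qquad \mu=8\eta,$$

$$H=\Big\lceil\frac{16M^2}{m\epsilon^2}\Big\rceil,\qquad \tau=3\kappa m\epsilon,\qquad S=\Big\lfloor\frac{\rho\Delta}{\epsilon^2}\Big\rfloor.\tag{2}$$

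Let $\operatorname{clip}_\tau$ denote projection onto the ball of radius $\tau$ about the origin.

> **Algorithm 1: Clipped accelerated model aggregation**
>
> **Epoch$(x)$**
>
> 1. The master broadcasts $x$ in $\lceil1/\gamma\rceil$ blocks of $l$ coordinates.
> 2. Each regular node $k$ sets $y^0=0$. For $j=1,\dots,H$, it draws a stochastic subgradient $g^j$ at its local model $x-\mu y^{j-1}$ and sets $y^j=(A_{j-1}y^{j-1}+jg^j)/A_j$. Its report is $y_k=y^H$.
> 3. The workers upload their reports in blocks. Byzantine reports are arbitrary.
> 4. Among all $N$ reports, the master picks one, $c$, that minimizes $\sum_k\|y_k-c\|$. It returns
> $$\hat y=c+\frac1N\sum_k\operatorname{clip}_\tau(y_k-c).$$
>
> **Master node**
>
> For each stage $s=0,\dots,S-1$, set $v_0=w_0=x^s$. For $i=1,\dots,m$, compute
> $$u_i=\frac{A_{i-1}w_{i-1}+iv_{i-1}}{A_i},\qquad G_i=\text{Epoch}(u_i)+4\rho(u_i-x^s),$$
> $$v_i=v_{i-1}-i\eta G_i,\qquad w_i=\frac{A_{i-1}w_{i-1}+iv_i}{A_i}.$$
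> End the stage with $x^{s+1}=w_m$.
>
> Output $x^{\rm out}$, drawn uniformly from $x^0,\dots,x^S$.

The method does not use $B$. Its components have precedents. Averaging Moreau envelopes is the proximal average technique [20], and acceleration with inexact local proximal steps comes from [17–19]. The outer loop follows [21], and the inner loop follows [22]. Centered clipping is from [5]. Spreading a transmission over several compressed rounds appears in [25].

What makes the combination work is a balance between noise and heterogeneity. Suppose $\epsilon\ll\zeta$. The surrogate $\Phi$ is within $\mu\zeta^2$ of $e_\mu f$, however large $M$ is, so a stage needs only about $\zeta/\epsilon$ epochs. The optimal sample budget then gives each report a mean squared error of order $\zeta\epsilon$. Clipping at a radius of order $\zeta$ therefore biases the regular reports by only $O(\epsilon)$, while limiting the Byzantine influence to $O(\delta\zeta)$.

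## 4. Theoretical analysis

### 4.1. Assumptions

**Assumption 1 (Weak convexity).** For each $k\in\mathcal N$, the function $f_k+\frac\rho2\|\cdot\|^2$ is convex, where $\rho>0$.

**Assumption 2 (Bounded second moment).** At a query $x$, the oracle of node $k$ uses a fresh sample and returns $g$ with $\mathbb Eg\in\partial f_k(x)$ and $\mathbb E\|g\|^2\le M^2$.

These are the assumptions of [1], with subgradients allowed in place of gradients. They make every $f_k$ $M$-Lipschitz.

Let $\Delta>0$ bound $f(x^0)-\inf f$. Let $\zeta\in[0,2M]$ be such that $f_k-f$ is $\zeta$-Lipschitz for all $k\in\mathcal N$. This is no further restriction, since $\zeta=2M$ is always valid.

### 4.2. Moreau envelope and proximal point

Let $h$ be $\rho$-weakly convex and let $\mu\rho<1$. Write $\operatorname{prox}_{\mu h}(x)$ for the minimizer defining $e_\mu h(x)$. We use the following standard facts, which reduce to the convex case by completing squares (see, e.g., [12] for background).

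- **(E1)** $\nabla e_\mu h(x)=(x-\operatorname{prox}_{\mu h}(x))/\mu\in\partial h(\operatorname{prox}_{\mu h}(x))$.
- **(E2)** The map $\operatorname{prox}_{\mu h}$ is $(1-\mu\rho)^{-1}$-Lipschitz.
- **(E3)** The function $e_\mu h$ is $\rho/(1-\mu\rho)$-weakly convex, and $e_\mu h-\|\cdot\|^2/(2\mu)$ is concave.
- **(E4)** $e_\nu(e_\mu h)=e_{\mu+\nu}h$ when $(\mu+\nu)\rho<1$.

Our stationarity measure is

$$\mathcal G(x)=\|\nabla e_{1/(2\rho)}f(x)\|.$$

By (E1), $x$ lies within $\mathcal G(x)/(2\rho)$ of a point where $f$ has a subgradient of norm $\mathcal G(x)$. This measure involves neither a penalty parameter nor $\gamma$.

### 4.3. Convergence and asymptotic learning error

**Theorem 1 (Convergence and learning error).** *Let Assumptions 1 and 2 hold, and let $\delta\le\delta_0<1/2$. For every $\epsilon>0$, Algorithm 1 uses at most*

$$\frac{16\rho\Delta M^2}{\epsilon^4}+\frac{5\rho\Delta\zeta}{\gamma\epsilon^3}+\frac{40\rho\Delta}{\gamma\epsilon^2}\tag{3}$$

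*rounds, and under every attack $\mathbb E\,\mathcal G(x^{\rm out})^2\le C(\delta^2\zeta^2+\epsilon^2)$. Given a budget of $T$ rounds, a suitable $\epsilon$ therefore yields*

$$\mathbb E\,\mathcal G(x^{\rm out})^2\le C'\Big[\delta^2\zeta^2+\sqrt{\frac{\rho\Delta M^2}{T}}+\Big(\frac{\rho\Delta\zeta}{\gamma T}\Big)^{2/3}+\frac{\rho\Delta}{\gamma T}\Big].\tag{4}$$

*The constants $C,C'$ depend only on $\delta_0$. If uploads are limited to $l$ bits per round, a quantized version satisfies (4) with $\gamma$ replaced by $\gamma/\Lambda$, where*

$$\Lambda=\Big\lceil\log_2\Big(17+6\big(M^2T/(\rho\Delta)\big)^{1/4}\Big)\Big\rceil.$$

The proof is in Appendix A. It never uses the fact that node $0$ is trusted. If the regularizer is absent or included in the workers' costs, Theorem 1 thus also holds with $\mathcal N=\mathcal R$. Then $\zeta$ measures only the differences between workers, and it is zero for IID data.

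**Comparison with C-RSA.** Theorem 2 of [1] bounds the squared Moreau gradient of

$$\tilde h=\sum_{k\in\mathcal N}f_k(x_k)+\gamma\lambda\sum_{k\in\mathcal R}\|x_k-x_0\|_1$$

by $\Delta_1'/\sqrt T+\Delta_2'$. Its constants satisfy $\Delta_1'\ge\rho(R+B)^2\gamma\lambda^2d$ and $\Delta_2'\ge4\gamma\lambda^2B^2d$.

For stationarity of $\tilde h$ to imply stationarity of (1) throughout the class, one needs $\gamma\lambda>M/2$. To see this, let $R$ be even and $f_0=0$. Give half of the regular workers the cost $M|x_{(1)}-M/\rho|$ and the others $\frac M2|x_{(1)}+M/\rho|$, where $x_{(1)}$ is the first coordinate. If $\gamma\lambda\le M/2$, placing each worker at its own minimizer on the first axis and the master at $0$ minimizes $\tilde h$. Yet $\mathcal G(0)=RM/(4n)\ge M/6$.

With $\gamma\lambda>M/2$, we have $\Delta_2'\ge B^2M^2d/\gamma$, and $\Delta_1'$ also grows like $d/\gamma$. On the scale of the unnormalized cost $nf$ used in [1], our asymptotic error is $O(B^2\zeta^2)$, which is at most $O(B^2M^2)$. Theorem 1 thus removes the factor $d/\gamma$ from both terms while certifying the original problem. Its quantized version does so within the message sizes of C-RSA.

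### 4.4. Minimax learning error

Let $x^0=0$. A node *knows* a coordinate once that coordinate has been nonzero in one of its oracle answers or received messages. Following [25,26], a possibly randomized algorithm is *zero-respecting* if the queries and messages of each regular node, and the master's output, are supported on coordinates known to that node. Both C-RSA and Algorithm 1 are zero-respecting.

Let $\mathfrak E$ be the infimum, over zero-respecting $T$-round algorithms, of the supremum of $\mathbb E\,\mathcal G(x^{\rm out})^2$ over all problems (1) and attacks with the given parameters. Here $\mathcal N=\mathcal R\cup\{0\}$, and the algorithm may know all the parameters.

**Theorem 2 (Minimax learning error).** *Let $R\ge1$, $B\ge0$, $T\ge1$, $0\le\zeta\le2M$ and $\rho\Delta\le M^2$. There is $d_0=d_0(T,\rho,\Delta,M,\zeta)$ such that, for all $d\ge d_0$ and $1\le l\le d$,*

$$\mathfrak E\asymp\min\Big\{\rho\Delta,\ \ \delta^2\zeta^2+\sqrt{\frac{\rho\Delta M^2}{T}}+\min\Big\{\zeta^2,\Big(\frac{\rho\Delta\zeta}{\gamma T}\Big)^{2/3}\Big\}\Big\},\tag{5}$$

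*with universal constants. The lower bound of order $\min\{\rho\Delta,\delta^2\zeta^2\}$ holds for all algorithms and in every dimension.*

The proof is in Appendix B. For $\delta\zeta\ll\epsilon\ll\min\{\zeta,\sqrt{\rho\Delta}\}$, the number of rounds needed to reach error $\epsilon^2$ in this class is therefore

$$\Theta\Big(\frac{\rho\Delta M^2}{\epsilon^4}+\frac{\rho\Delta\zeta}{\gamma\epsilon^3}\Big).$$

Compression costs only a constant factor in rounds exactly when $\gamma\gtrsim\zeta\epsilon/M^2$.

The new part of the lower bound is the term involving $\gamma$. The $T^{-1/2}$ term is known in substance [13,14]. The term $\delta^2\zeta^2$ follows from the usual indistinguishability argument [6,29]. We include short proofs of both for our model.

## 5. Conclusion

Weak convexity and a second-moment bound suffice to reach the order-optimal Byzantine error at the optimal uncompressed rate, with sparsification in both directions confined to lower-order terms.

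The results have limits. The transient lower bounds require zero-respecting algorithms, common data-independent masks, high dimension and $\rho\Delta\le M^2$. They do not cover top-$l$ sparsification or general encodings. Our heterogeneity parameter is a uniform bound, unlike the mean-square bound used for smooth costs in [6,10]. The constants are large and have not been optimized, and we report no experiments.

## Appendix A. Proof of Theorem 1

In this appendix, $\lesssim$ hides constants depending only on $\delta_0$. Put $\sigma^2=m\epsilon^2$. The choices (2) give

$$\mu\rho\le\tfrac14,\qquad \zeta\le m\epsilon\le\zeta+8\epsilon,\qquad \frac{16M^2}{H}\le\sigma^2,\qquad \mu\zeta^2\le\frac{16\epsilon^2}{\rho}.\tag{A.1}$$

For an epoch at $x$, write $p_k=\nabla e_\mu f_k(x)$ and $p=\nabla e_\mu f(x)$. Expectations in Lemmas 2 and 3 are conditional on the history before the epoch.

**Lemma 1 (Surrogate).** *We have $e_\mu f-\mu\zeta^2\le\Phi\le e_\mu f$, and $\|p_k-p\|\le2\zeta$ for all $k\in\mathcal N$.*

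**Proof.** Let $F=f+\|\cdot-x\|^2/(2\mu)$ and $h_k=f_k-f$. Both $F$ and $F+h_k$ are $1/(2\mu)$-strongly convex. Let $z$ and $z_k$ be their minimizers, and put $r=\|z_k-z\|$.

Adding the two quadratic growth inequalities gives $r^2/(2\mu)\le h_k(z)-h_k(z_k)\le\zeta r$. Hence $\|p_k-p\|=r/\mu\le2\zeta$. Moreover,

$$F(z)+h_k(z)\ \ge\ e_\mu f_k(x)\ \ge\ F(z)+h_k(z)+\frac{r^2}{4\mu}-\zeta r\ \ge\ F(z)+h_k(z)-\mu\zeta^2 .$$

Average over $k$, using $\sum_kh_k=0$ and $F(z)=e_\mu f(x)$. ∎

A report can have bias of order $\sigma$, which is too large to treat as a gradient error. The next lemma shows that its mean nevertheless defines an accurate lower model, in the sense of the inexact oracles of [23].

**Lemma 2 (Local steps).** *Each regular report satisfies $\mathbb E\|y_k-p_k\|^2\le\sigma^2$. For every $x'$,*

$$e_\mu f_k(x')\ge e_\mu f_k(x)+\langle\mathbb Ey_k,x'-x\rangle-2\rho\|x'-x\|^2-\mu\sigma^2.\tag{A.2}$$

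**Proof.** Put $z^*=x-\mu p_k$, $z_j=x-\mu y^{j-1}$ and $\xi_j=y^j-p_k$. Then $z_j-z^*=-\mu\xi_{j-1}$. Let $\bar g^j\in\partial f_k(z_j)$ be the conditional mean of $g^j$. Since $p_k\in\partial f_k(z^*)$, weak convexity gives

$$D_j:=\langle\bar g^j-p_k,z_j-z^*\rangle+\rho\|z_j-z^*\|^2\ge0.$$

Expanding the update gives the identity

$$A_j\|\xi_j\|^2=A_{j-1}\|\xi_{j-1}\|^2+j\big(2\langle g^j-p_k,\xi_{j-1}\rangle-\|\xi_{j-1}\|^2\big)+\frac{j^2}{A_j}\|g^j-y^{j-1}\|^2 .$$

By convexity, $\mathbb E\|y^{j-1}\|^2\le M^2$, so the last term has mean at most $8M^2$. Also,

$$2\langle\bar g^j-p_k,\xi_{j-1}\rangle=-\frac2\mu D_j+2\mu\rho\|\xi_{j-1}\|^2.$$

Take expectations, sum over $j$ and divide by $A_H$:

$$\mathbb E\|\xi_H\|^2+\sum_{j=1}^H\frac j{A_H}\,\mathbb E\Big[\frac2\mu D_j+\frac12\|\xi_{j-1}\|^2\Big]\le\frac{16M^2}{H+1}\le\sigma^2.\tag{A.3}$$

This proves the first claim.

For the second, let $z'=\operatorname{prox}_{\mu f_k}(x')$. Add the inequalities

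$$f_k(z')\ge f_k(z_j)+\langle\bar g^j,z'-z_j\rangle-\tfrac\rho2\|z'-z_j\|^2,$$

$$f_k(z_j)\ge f_k(z^*)+\langle p_k,z_j-z^*\rangle-\tfrac\rho2\|z_j-z^*\|^2,$$

and use $\frac12\|z'-z_j\|^2\le\|z'-z^*\|^2+\|z_j-z^*\|^2$. The result is

$$f_k(z')\ge f_k(z^*)+\langle\bar g^j,z'-z^*\rangle-\rho\|z'-z^*\|^2-D_j-\tfrac{\rho\mu^2}2\|\xi_{j-1}\|^2 .$$

Average with weights $j/A_H$ and take expectations. Write $\bar y=\mathbb Ey_k=\sum_j(j/A_H)\mathbb E\bar g^j$. By (A.3) and (E2),

$$f_k(z')\ge f_k(z^*)+\langle\bar y,z'-z^*\rangle-2\rho\|x'-x\|^2-\tfrac\mu2\sigma^2 .$$

Add $\|z'-x'\|^2/(2\mu)\ge\langle\bar y,x'-z'\rangle-\frac\mu2\|\bar y\|^2$, and substitute $f_k(z^*)=e_\mu f_k(x)-\frac\mu2\|p_k\|^2$. We obtain

$$e_\mu f_k(x')\ge e_\mu f_k(x)+\langle\bar y,x'-x\rangle-\tfrac\mu2\|\bar y-p_k\|^2-2\rho\|x'-x\|^2-\tfrac\mu2\sigma^2 .$$

Jensen's inequality gives $\|\bar y-p_k\|^2\le\sigma^2$, and (A.2) follows. ∎

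To cover quantization, we allow the master to receive, in place of the regular reports, vectors $\tilde y_k$ with

$$\mathbb E\|\tilde y_k-p_k\|^2\le4\sigma^2,\qquad \mathbb E\|\tilde y_k-y_k\|\le2\epsilon.\tag{A.4}$$

In Algorithm 1 itself, $\tilde y_k=y_k$.

**Lemma 3 (Aggregation).** *There are deterministic numbers $b\lesssim\delta\zeta+\epsilon$ and $V\lesssim\delta^2\zeta^2+m\epsilon^2$ such that, under (A.4) and every attack,*

$$\mathbb E\Big\|\hat y-\frac1n\sum_{k\in\mathcal N}y_k\Big\|\le b,\qquad \mathbb E\|\hat y-\nabla\Phi(x)\|^2\le V.$$

**Proof.** Let $\chi_k=\|\tilde y_k-p_k\|$, with average $\bar\chi$ over $\mathcal N$. By Lemma 1,

$$r:=\frac1n\sum_{k\in\mathcal N}\|\tilde y_k-p\|\le2\zeta+\bar\chi.$$

Let $\Sigma(z)$ be the sum of the distances from $z$ to all $N$ received reports. Some regular report lies within $r$ of $p$, so $\Sigma(c)\le\Sigma(p)+Nr$. The triangle inequality gives $\Sigma(c)-\Sigma(p)\ge(n-B)\|c-p\|-2nr$. Therefore

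$$\|c-p\|\le\frac{3-2\delta}{1-2\delta}\,r\le(\kappa-1)r.$$

For regular $k$, it follows that $\|\tilde y_k-c\|\le2\kappa\zeta+Z_k$, where $Z_k=\chi_k+(\kappa-1)\bar\chi$. Minkowski's inequality gives $\mathbb EZ_k^2\le4\kappa^2\sigma^2$.

Since $\tau\ge2\kappa\zeta+\kappa m\epsilon$, clipping moves $\tilde y_k-c$ by at most

$$\ell_k:=(Z_k-\kappa m\epsilon)_+\le\min\Big\{Z_k,\frac{Z_k^2}{4\kappa m\epsilon}\Big\}.$$

Thus $\mathbb E\ell_k\le\kappa\epsilon$ and $\mathbb E\ell_k^2\le4\kappa^2\sigma^2$.

The average of all clipped vectors differs from the average of the regular clipped vectors by at most $2\delta\tau$. Hence, on every sample path,

$$\Big\|\hat y-\frac1n\sum_{k\in\mathcal N}\tilde y_k\Big\|\le2\delta\tau+\frac1n\sum_{k\in\mathcal N}\ell_k .$$

We may take $b=2\delta\tau+(\kappa+2)\epsilon$ and $\sqrt V=2\delta\tau+2(\kappa+1)\sigma$. The stated orders follow from (A.1). ∎

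**Lemma 4 (One stage).** *Conditionally on the history before stage $s$,*

$$\mathbb E\,\Phi(x^{s+1})\le\Phi(x^s)-\frac{\mathcal G(x^s)^2}{768\rho}+\frac{C_1(\delta^2\zeta^2+\epsilon^2)}{\rho},$$

*where $C_1$ depends only on $\delta_0$.*

**Proof.** We use the potential of [22] and absorb the bias as in [24]. See [8] for the view of robust aggregation as an inexact oracle.

Write $a=x^s$ and $\Psi=\Phi+2\rho\|\cdot-a\|^2$. By (E3), $\Psi$ is $\frac83\rho$-strongly convex and has a quadratic upper bound with curvature $1/\mu+4\rho\le1/(4\eta)$. Let $u^*$ be its minimizer. Let $\mathbb E_i$ denote expectation given the history before epoch $i$.

*Step 1: the potential.* Lemmas 2 and 3 provide a vector $\beta_i$ with $\|\beta_i\|\le b$ such that, for all $x'$,

$$\Psi(x')\ge\Psi(u_i)+\langle\mathbb E_iG_i-\beta_i,x'-u_i\rangle-\mu\sigma^2 .$$

Apply this at $w_{i-1}$ with weight $A_{i-1}$ and at $u^*$ with weight $i$. Since $A_{i-1}(w_{i-1}-u_i)+i(u^*-u_i)=i(u^*-v_{i-1})$, we get

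$$A_i\Psi(u_i)+i\langle\mathbb E_iG_i,u^*-v_{i-1}\rangle\le A_{i-1}\Psi(w_{i-1})+i\Psi(u^*)+ib\|u^*-v_{i-1}\|+A_i\mu\sigma^2.\tag{A.5}$$

Next, $w_i=u_i-(i^2\eta/A_i)G_i$ and $i^2\le2A_i$. The quadratic upper bound gives

$$\begin{aligned}A_i\Psi(w_i)&\le A_i\Psi(u_i)-i^2\eta\langle\nabla\Psi(u_i),G_i\rangle+\tfrac{i^2\eta}4\|G_i\|^2\\&\le A_i\Psi(u_i)-\tfrac{i^2\eta}2\|G_i\|^2+i^2\eta\|G_i-\nabla\Psi(u_i)\|^2 .\end{aligned}\tag{A.6}$$

The update of $v_i$ gives

$$\frac{\|v_i-u^*\|^2}{2\eta}=\frac{\|v_{i-1}-u^*\|^2}{2\eta}+i\langle G_i,u^*-v_{i-1}\rangle+\frac{i^2\eta}2\|G_i\|^2.\tag{A.7}$$

Define

$$P_i=\mathbb E\Big[A_i\big(\Psi(w_i)-\Psi(u^*)\big)+\frac{\|v_i-u^*\|^2}{2\eta}\Big].$$

Both summands are nonnegative. Combining (A.5)–(A.7) yields

$$P_i\le P_{i-1}+ib\sqrt{2\eta P_{i-1}}+i^2\eta V+A_i\mu\sigma^2 .$$

So $P^*=\max_{0\le i\le m}P_i$ is finite and satisfies

$$P^*\le P_0+A_mb\sqrt{2\eta P^*}+mA_m\eta(V+8\sigma^2).$$

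The middle term is at most $P^*/2+\eta A_m^2b^2$. Rearrange, divide by $A_m$ and use $\eta A_m=1/\rho$:

$$\mathbb E\Psi(w_m)-\Psi(u^*)\le\rho\|a-u^*\|^2+\frac{\mathcal E}\rho,\qquad \mathcal E:=2b^2+\frac{4(V+8\sigma^2)}m\lesssim\delta^2\zeta^2+\epsilon^2 .$$

Strong convexity gives $\rho\|a-u^*\|^2\le\frac34(\Phi(a)-\Psi(u^*))$. Since $\Phi\le\Psi$,

$$\mathbb E\Phi(w_m)\le\Phi(a)-\tfrac14\big(\Phi(a)-\Psi(u^*)\big)+\mathcal E/\rho.\tag{A.8}$$

*Step 2: return to $f$.* Let $\phi=e_\mu f$, which is $\frac43\rho$-weakly convex. Put

$$\nu=\frac1{2\rho}-\mu\in\Big[\frac1{4\rho},\frac1{2\rho}\Big],\qquad \hat a=\operatorname{prox}_{\nu\phi}(a),\qquad r=\|\hat a-a\|.$$

By (E1) and (E4), $r=\nu\mathcal G(a)\ge\mathcal G(a)/(4\rho)$. Strong convexity of the proximal problem gives

$$\phi(\hat a)\le\phi(a)-\big(\tfrac1\nu-\tfrac23\rho\big)r^2\le\phi(a)-\tfrac43\rho r^2.$$

At $u'=\frac34a+\frac14\hat a$, weak convexity then gives

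$$\phi(u')+2\rho\|u'-a\|^2\le\phi(a)+\big(-\tfrac13+\tfrac18+\tfrac18\big)\rho r^2=\phi(a)-\tfrac1{12}\rho r^2 .$$

By Lemma 1,

$$\Phi(a)-\Psi(u^*)\ge\Phi(a)-\Psi(u')\ge\frac{\mathcal G(a)^2}{192\rho}-\mu\zeta^2.$$

Substitute this into (A.8) and use (A.1). ∎

**Proof of Theorem 1.** Sum Lemma 4 over $s=0,\dots,S$. The last of these stages is used only in the analysis and is not executed. Lemma 1 gives $\Phi(x^0)-\inf\Phi\le\Delta+16\epsilon^2/\rho$, and $S+1\ge\rho\Delta/\epsilon^2$. Therefore

$$\mathbb E\,\mathcal G(x^{\rm out})^2\lesssim\frac{\rho\Delta+\epsilon^2}{S+1}+\delta^2\zeta^2+\epsilon^2\lesssim\delta^2\zeta^2+\epsilon^2 .$$

An epoch takes $H+2\lceil1/\gamma\rceil\le16M^2/(m\epsilon^2)+5/\gamma$ rounds. There are $Sm$ epochs, and $m\le8+\zeta/\epsilon$. This proves (3). The choice

$$\epsilon^2=\max\Big\{\Big(\frac{48\rho\Delta M^2}T\Big)^{1/2},\ \Big(\frac{15\rho\Delta\zeta}{\gamma T}\Big)^{2/3},\ \frac{120\rho\Delta}{\gamma T}\Big\}\tag{A.9}$$

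makes each term of (3) at most $T/3$, and (4) follows.

For uploads of $l$ bits, use (A.9) with $\gamma/\Lambda$ in place of $\gamma$. Each worker projects $y_k$ onto the ball of radius $M+m\epsilon$ and sends the index of a nearest point $\tilde y_k$ in a fixed $\epsilon$-net of that ball. By the volume bound, the net can be chosen with at most

$$(1+2M/\epsilon+2m)^d\le(17+6M/\epsilon)^d\le2^{\Lambda d}$$

points. An upload thus takes at most $\lceil\Lambda/\gamma\rceil$ rounds.

Since $\|p_k\|\le M$, we have

$$\|\tilde y_k-p_k\|\le\|y_k-p_k\|+\epsilon,$$

$$\|\tilde y_k-y_k\|\le\epsilon+(\|y_k-p_k\|-m\epsilon)_+\le\epsilon+\frac{\|y_k-p_k\|^2}{4m\epsilon}.$$

Lemma 2 now gives (A.4), and the rest of the proof is unchanged. ∎

## Appendix B. Proof of Theorem 2

### B.1. Upper bound

The definition of the envelope gives $\mathcal G(x^0)^2\le4\rho\Delta$. It remains to attain the second entry of the outer minimum in (5).

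If $\delta\le1/3$ and $\zeta^2\ge\rho\Delta/(\gamma T)$, use Theorem 1 with $\delta_0=1/3$. In this case

$$\frac{\rho\Delta}{\gamma T}\le\Big(\frac{\rho\Delta\zeta}{\gamma T}\Big)^{2/3}\le\zeta^2,$$

so (4) has the required form.

Otherwise it suffices to attain $O(\zeta^2+\sqrt{\rho\Delta M^2/T})$. The master does this alone, by iterating $x^+=x-\alpha g$ with its own oracle. The argument is that of [12]. Let $\hat x=\operatorname{prox}_{f/(2\rho)}(x)$ and $r=\|\hat x-x\|=\mathcal G(x)/(2\rho)$. Then

$$\langle\mathbb Eg,\hat x-x\rangle\le f(\hat x)-f(x)+\zeta r+\tfrac\rho2r^2\le\zeta r-\rho r^2 .$$

Using $\hat x$ as a candidate in the envelope at $x^+$ gives

$$\mathbb E\,e_{1/(2\rho)}f(x^+)\le e_{1/(2\rho)}f(x)-\tfrac\alpha4\mathcal G(x)^2+\alpha\zeta^2+\rho\alpha^2M^2.$$

With $\alpha=\sqrt{\Delta/(\rho M^2T)}$, a uniformly chosen iterate has error at most $4\zeta^2+8\sqrt{\rho\Delta M^2/T}$.

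### B.2. The Byzantine term

Assume $B,\zeta>0$, and put

$$B'=\min\{B,R\},\qquad \beta=\min\Big\{\sqrt{\rho\Delta},\frac{B'\zeta}{4n}\Big\},\qquad \alpha=\frac{n\beta}{B'}\le\frac\zeta4.$$

Let $h(x)=\beta(|x_{(1)}|-\beta/\rho)_+$. One group of $B'$ workers follows the protocol with cost $h+\alpha x_{(1)}$, and another with cost $h-\alpha x_{(1)}$. A further $B-B'$ workers are Byzantine and silent. The remaining nodes have cost $h$.

Either group could be the regular one, and the output has the same law in both cases. The two objectives are $f^\pm=h\pm\beta x_{(1)}$. Both instances are admissible: the costs are convex and $2\alpha$-Lipschitz with $2\alpha\le M$, the heterogeneity is at most $\alpha$, and the initial gap is $\beta^2/\rho\le\Delta$.

All subgradients of $f^+$ on $\{x_{(1)}>-\beta/\rho\}$ have norm at least $\beta$. By (E1), $\mathcal G(x)\ge\beta$ for $f^+$ whenever $x_{(1)}\ge0$. The symmetric statement holds for $f^-$. One instance therefore has error at least $\beta^2/2$. Since $B'/n\ge\delta/2$, every algorithm has worst-case error

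$$\gtrsim\min\{\rho\Delta,\delta^2\zeta^2\}.\tag{B.1}$$

### B.3. A chain of blocks

We use a variant of the chain of Carmon et al. [26] and lengthen each link with a convex penalty. Related block constructions appear in [13,28].

Take $J$ blocks of $3q$ coordinates $x_{i,j}$, ordered lexicographically. The costs will not depend on any other coordinates. Define the orthonormal linear forms

$$a_i=q^{-1/2}\sum_{j\le q}x_{i,j},\qquad b_i=q^{-1/2}\sum_{j>2q}x_{i,j}\qquad(1\le i\le J),$$

and set $b_0=1$. Let $\psi(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$. Let $\varphi(t)=\pi/2+\arctan t$ and $\theta(t)=\int_0^{-t}\psi$. Put

$$U(x)=W(a,b)=\sum_{i=1}^J\big[\theta(a_i)-\psi(b_{i-1})\varphi(a_i)\big].$$

We have $U(0)-\inf U\le\pi J$. The summands involve disjoint variables and have bounded Lipschitz gradients. So for a universal $L_0\ge1$, the gradient $\nabla U$ is $L_0$-Lipschitz and $\|\nabla U\|=\|\nabla W\|\le L_0\sqrt J$.

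The partial derivatives are

$$\partial_{a_i}W=-\psi(-a_i)-\psi(b_{i-1})\varphi'(a_i),\qquad \partial_{b_i}W=-\psi'(b_i)\varphi(a_{i+1}),\tag{B.2}$$

except that $\partial_{b_J}W=0$. All are nonpositive, and

$$b_{i-1}\ge1,\ a_i\le1\quad\Longrightarrow\quad\partial_{a_i}W\le-\tfrac12.\tag{B.3}$$

Call a finite convex function $Q\ge0$ with $Q(0)=0$ a *linking penalty* if it has three properties:

- **(Q1)** Adding a constant to all entries of a block leaves $Q$ unchanged.
- **(Q2)** If $Q(x)=0$, then $b_i\ge a_i$ for all $i$.
- **(Q3)** Every $x$ lies within distance $Q(x)$ of a zero of $Q$.

**Lemma 5.** *If $Q$ is a linking penalty and $b_J(x)<1$, then every subgradient of $U+Q$ at $x$ has norm at least $1/4$.*

**Proof.** Suppose $s=\nabla U(x)+s'$ with $s'\in\partial Q(x)$ and $\|s\|<1/4$. By (Q1), $s'$ is orthogonal to the indicator vector of each block. The component of $s$ along the normalized indicator of block $i$ is thus $(\partial_{a_i}W+\partial_{b_i}W)/\sqrt3$.

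Both derivatives are nonpositive, so they cannot cancel. Hence $\|\nabla W\|\le\sqrt3\|s\|<1/2$, and so $\|s'\|<1$.

By (Q3) and convexity, $0\ge Q(x)-\|s'\|Q(x)$. Therefore $Q(x)=0$. Now (B.3) and (Q2) show that $b_{i-1}\ge1$ implies $b_i\ge a_i>1$. Induction from $b_0=1$ gives $b_J>1$, a contradiction. ∎

**Scaling.** For $\epsilon>0$, let $J=\lfloor\rho\Delta/(4L_0^2\epsilon^2)\rfloor$. Give node $k$ the cost

$$f_k(x)=\frac{L_0\epsilon^2}\rho\,(U+Q_k)\Big(\frac{\rho x}{L_0\epsilon}\Big),$$

where the $Q_k$ are convex and their average is a linking penalty. These costs are $\rho$-weakly convex, and the initial gap is at most $\Delta$. The smooth part has gradient norm at most $\epsilon L_0\sqrt J\le M/2$, because $\rho\Delta\le M^2$. Furthermore,

$$b_J(x)=0\quad\Longrightarrow\quad\mathcal G(x)\ge\epsilon/4.\tag{B.4}$$

Otherwise the proximal point of $x$ would lie within $\epsilon/(8\rho)$ of $x$. After rescaling it would have $b_J<1$ and a subgradient of norm below $1/4$, contrary to Lemma 5.

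**Gates.** Call the coordinates $(i,j)$ with $q<j\le2q$ *gates*, and list them as $\iota_1<\dots<\iota_{Jq}$. For $0\le r<Jq$, let $E_r$ be the space of vectors supported strictly before $\iota_{r+1}$.

Suppose $x\in E_r$ and $\iota_{r+1}$ lies in block $i$. Then $b_i=0$ and all later blocks vanish, so (B.2) gives $\nabla U(x)\in E_r$. Also, $b_J=0$ on $E_{Jq-1}$.

In the next two subsections the oracles are deterministic and the Byzantine workers send zeros.

### B.4. The oracle term

Let $q=\lfloor M^2/(16\epsilon^2)\rfloor$. Give every regular node the penalty

$$Q(x)=\Big(2q\sum_ih_i(x)^2\Big)^{1/2},\qquad h_i(x)=\max_{j>q}\big(a_i/\sqrt q-x_{i,j}\big)_+ .$$

It is convex and $2\sqrt q$-Lipschitz, so Assumption 2 holds. Properties (Q1) and (Q2) are immediate. Raising the last $2q$ entries of each block $i$ by $h_i(x)$ proves (Q3).

The oracle differentiates each positive $h_i$ at its first maximizing index, and uses the zero subgradient of $Q$ when $Q(x)=0$. For $x\in E_r$, all entries from $\iota_{r+1}$ onward are zero, so the answer contains no coordinate beyond $\iota_{r+1}$. Thus at most one new gate becomes known per round. If $T<Jq$, the output has $b_J=0$.

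Take $\epsilon^2=c_0\min\{\rho\Delta,\sqrt{\rho\Delta M^2/T}\}$ with a small universal $c_0>0$. Then $J,q\ge1$ and $Jq\gtrsim\rho\Delta M^2/\epsilon^4\ge T/c_0^2$, so $Jq>T$. By (B.4),

$$\mathfrak E\gtrsim\min\Big\{\rho\Delta,\sqrt{\rho\Delta M^2/T}\Big\}.\tag{B.5}$$

### B.5. The compression term

We split the edges of a path by parity, as in [27], and adapt the delay argument of [25] to arbitrary data-independent masks.

Assume $\zeta>0$, and let $q=2\lfloor\zeta/(104\epsilon)\rfloor$. For $p\in\{0,1\}$, let $D_px$ list the differences $x_{i,j}-x_{i,j-1}$ over all blocks $i$ and all $2\le j\le3q$ with $j\equiv p\pmod2$. Split the regular nodes into classes $0$ and $1$, each containing at least a third of them. Class $p$ receives the penalty $9q\|D_px\|$.

Each penalty is $13q$-Lipschitz. Since $13q\epsilon\le\zeta/4\le M/2$, both Assumption 2 and the heterogeneity bound hold.

The average penalty $Q$ satisfies (Q1). It vanishes only when every block is constant, which gives (Q2). Replacing all entries of each block by its first entry moves $x$, by Cauchy–Schwarz, by at most

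$$3q\big(\|D_0x\|^2+\|D_1x\|^2\big)^{1/2}\le Q(x).$$

This gives (Q3).

The oracle uses the subgradient $D_p^\top D_px/\|D_px\|$ of $\|D_px\|$, or zero if $D_px=0$. Because $q$ is even, the position of $\iota_r$ within its block has the parity of $r$. Hence, for a query in $E_r$:

- a node of class $p\not\equiv r+1$ receives an answer in $E_r$;
- a node of class $p\equiv r+1$ can receive the one additional coordinate $\iota_{r+1}$.

Let $t_r$ be the first round in which some regular node knows a coordinate at or beyond $\iota_r$. Suppose $q\nmid r$, so that $\iota_r$ and $\iota_{r+1}$ are adjacent. The first node to learn $\iota_{r+1}$ has class $r+1$ modulo 2 and must already know $\iota_r$. It cannot have first learned $\iota_r$ from its own oracle, since that oracle maps $E_{r-1}$ into itself. So it received $\iota_r$ in a message. Thus, if $t_{r+1}<\infty$,

$$\iota_r\in\omega_t\quad\text{for some }t\text{ with }t_r\le t<t_{r+1}.\tag{B.6}$$

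Now let $d\ge6Jq$, and place the $3Jq$ chain coordinates in $\{1,\dots,d\}$ by a uniformly random injection. Condition on the masks, and extend them after round $T$ by cycling through all coordinates. Define $\bar t_1=1$ and

$$\bar t_{r+1}=\begin{cases}1+\min\{t\ge\bar t_r:\iota_r\in\omega_t\},&q\nmid r,\\ \bar t_r,&q\mid r.\end{cases}$$

By (B.6) and induction, $t_r\ge\bar t_r$.

Given the locations of $\iota_1,\dots,\iota_{r-1}$, the time $\bar t_r$ is determined, and $\iota_r$ is uniform on at least $d/2$ locations. The $\lfloor1/(4\gamma)\rfloor$ masks starting at round $\bar t_r$ cover at most $d/4$ locations. So for $q\nmid r$, the increment $\bar t_{r+1}-\bar t_r$ exceeds $1/(4\gamma)$ with probability at least $1/2$.

There are $J(q-1)\ge Jq/2$ such indices $r<Jq$. Apply Markov's inequality to the number of short increments. With probability at least $1/3$, at least a quarter of the increments are long, and then $t_{Jq}>Jq/(32\gamma)$.

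If $Jq\ge32\gamma T$, the output on this event lies in $E_{Jq-1}$. By (B.4) and averaging, some fixed injection then has error at least $\epsilon^2/48$.

Take $\epsilon^2=c_0\min\{\rho\Delta,\zeta^2,(\rho\Delta\zeta/(\gamma T))^{2/3}\}$ with a small universal $c_0>0$. Then $J\ge1$, $q\ge2$ and $Jq\gtrsim\rho\Delta\zeta/\epsilon^3\ge c_0^{-3/2}\gamma T$, so $Jq\ge32\gamma T$. Hence

$$\mathfrak E\gtrsim\min\Big\{\rho\Delta,\ \zeta^2,\ \Big(\frac{\rho\Delta\zeta}{\gamma T}\Big)^{2/3}\Big\}.\tag{B.7}$$

Since $\gamma\le1$, the dimensions needed in B.4 and B.5 are bounded in terms of $T,\rho,\Delta,M,\zeta$ alone. The largest of the bounds (B.1), (B.5) and (B.7) is at least a constant multiple of the right side of (5). Together with B.1, this proves Theorem 2. ∎
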